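# Exact tests for the proportion of structural zeros and their optimal power loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the proportion of structural zeros in a zero-inflated model can be tested exactly, and how much power this costs. We treat the binomial, Poisson and negative binomial models, the last with known or unknown dispersion. For every null value and every sample size $n\ge3$, we construct a randomized test that is strictly unbiased on the whole parameter space. On a prescribed compact set of alternatives, its power is within $O(1/n)$ of that of the most powerful test against each single alternative. When the dispersion is unknown, no test of the same level, biased or not, can improve the order $1/n$.

## 1 Introduction

Count data often contain more zeros than a standard distribution $\pi_\eta$ can explain. The usual remedy is the zero-inflated law
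$$P_{p,\eta}=p\,\delta_0+(1-p)\,\pi_\eta,\qquad 0\le p<1,$$
where $p$ is the proportion of structural zeros. Binomial, Poisson and negative binomial choices of $\pi_\eta$ give the ZIB, ZIP and ZINB models.

Most of the literature tests $p=0$. For the ZIP model there are the exact conditional test of Rao and Chakravarti (1956) and the score test of van den Broek (1995). Jansakul and Hinde (2009) give score tests for the ZINB model. Baíllo, Berrendero and Cárcamo (2008) raise the more general problem
$$\mathrm H_0:\ p\le p_0\qquad\text{against}\qquad \mathrm H_1:\ p>p_0,\tag{1}$$
with $p_0\in[0,1)$. They compare expected sample extremes and calibrate by bootstrap. For $p_0=0.2$ and nominal level $0.05$, their simulated rejection rates lie between $0.061$ and $0.069$.

It is natural to ask whether (1) admits a test whose rejection probability at $p=p_0$ is exactly $\alpha$ for every $\eta$, and how much power such a test must lose. The difficulty resembles that of the Behrens–Fisher problem: conditioning on a sufficient statistic leaves nothing to test. Maximizing a p-value over the nuisance parameter, as in Berger and Boos (1994), controls the level but is in general conservative.

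Two lines of earlier work are close to this question. Wijsman (1958) and Linnik (1968) construct exactly similar tests in incomplete exponential families by applying differential operators to auxiliary functions. McCormack (2025) shows that a multinomial hypothesis has a non-trivial unbiased test precisely when a polynomial separates it from the alternative. These results do not bound the power loss in large samples. On the other hand, losses of order $1/n$, and their relation to statistical curvature, are classical for tests whose level is only asymptotically correct (Efron (1975), Pfanzagl (1979), Bickel *et al.* (1981)).

In this work we obtain exact unbiasedness and a loss of order $1/n$ with the same test. This includes the ZINB model with unknown dispersion, which has infinite support and is not an exponential family. There we also prove that the order $1/n$ is optimal among all tests of level $\alpha$. The case $p_0=0$ gives an exact test of the negative binomial model against zero-inflation. We know of no earlier non-trivial unbiased test for this case or for $p_0>0$.

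The key idea is to use two Stein equations. The equation of $\pi_\eta$ (Chen (1975) in the Poisson case) yields an operator whose values have expectation exactly proportional to $p-p_0$. The normal equation (Stein (1972)) indicates where to evaluate this operator in order to get a powerful test. The main work is to keep the result between $0$ and $1$ while blurring the critical boundary over a width of only $n^{-1/2}$.

Section 2 introduces the models and the basic identity. Section 3 states the main results and describes the test. The proofs are given in the appendix.

## 2 Zero-inflated models and unbiased tests

All the base distributions satisfy a recursion
$$(y+1)\,\pi_\eta(y+1)=\big(\eta\cdot x(y)\big)\,\pi_\eta(y),\tag{2}$$
where $\eta$ ranges over an open convex set $\mathcal O\subset\mathbb R^{r-1}$. They are listed in Table 1. The negative binomial probabilities are $\binom{y+1/t-1}{y}b^y(1-b)^{1/t}$. We write $a=\eta\cdot x(0)>0$.

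**Table 1.** The four models.

| Model | $\eta$ | $\mathcal O$ | $x(y)$ | $r$ |
|---|---|---|---|---|
| ZIB, $m\ge2$ trials, $m$ known | odds of success | $(0,\infty)$ | $m-y$ | 2 |
| ZIP | Poisson mean | $(0,\infty)$ | $1$ | 2 |
| ZINB, $t$ known | $b$ | $(0,1)$ | $y+1/t$ | 2 |
| ZINB, $t$ unknown | $(b/t,\,b)$ | $(0,\infty)\times(0,1)$ | $(1,y)$ | 3 |

Let $Y_1,\dots,Y_n$ be a random sample from $P_{p,\eta}$, and fix $\alpha\in(0,1)$. A *test* is a function $\phi$ of the sample with values in $[0,1]$. It has *level* $\alpha$ if $\mathrm E_{p,\eta}\phi\le\alpha$ under $\mathrm H_0$. It is *unbiased* if, in addition, $\mathrm E_{p,\eta}\phi\ge\alpha$ under $\mathrm H_1$. The first proposition shows that randomization is necessary and that conditioning does not help.

**Proposition 1.**

(a) *In all four models, an unbiased test of level $\alpha$ satisfies $\phi(0,\dots,0)=\alpha$.*

(b) *Consider the ZIP model with $p_0>0$, or the ZINB model with $t$ unknown and any $p_0$. Every statistic that is sufficient for $\{P_{p_0,\eta}:\eta\in\mathcal O\}$ is sufficient for the whole model.*

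In place of conditioning we use a polynomial identity. For a law $F$ on the support of the model, put
$$M(F)=F(1),\qquad N(F)=2F(2)/x(1)$$
if $r=2$, and
$$M(F)=F(1)F(2),\qquad N(F)=\big(4F(2)^2-3F(1)F(3),\ 3F(1)F(3)-2F(2)^2\big)$$
if $r=3$. By (2), the functional $\eta(F)=N(F)/M(F)$ satisfies $\eta(P_{p,\eta})=\eta$. For a bounded function $f$, define
$$\Gamma_f(F)=N(F)\cdot\Big(\int x(y)f(y+1)\,dF-p_0\,x(0)\Big)-M(F)\int yf(y)\,dF .$$
Each monomial of $\Gamma_f$ is a product of at most $r$ integrals. Assigning a separate variable to each integral and symmetrizing gives a kernel $g_f$ with $\Gamma_f(F)=\int g_f\,dF^r$. For instance, in the ZIP model the choice $f=1_{\{1\}}$ gives $2F(2)(F(0)-p_0)-F(1)^2$, an expression familiar from the estimator of Chao (1984).

We choose $f$ by efficiency. The *influence function* of a functional $A$ at $F$ is
$$\dot A(y)=\frac{d}{ds}A\big(F+s(\delta_y-F)\big)\Big|_{s=0}.$$
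Let $\dot\ell$ be the score vector at $(p_0,\eta)$. The Fisher information is nonsingular, because $(p,\eta)$ is a smooth function of $P_{p,\eta}(0),\dots,P_{p,\eta}(3)$. Let $\zeta_\eta$ be the first column of its inverse. Then $s_\eta=\zeta_\eta\cdot\dot\ell$ is the efficient influence function for $p$.

If $k(y)=O(1+y)$ and $\int k\,d\pi_\eta=0$, put
$$\mathcal T_\eta k(y)=-\frac{a}{y\,\pi_\eta(y)}\sum_{j\ge y}k(j)\pi_\eta(j)$$
for $y\ge1$ in the support, and $\mathcal T_\eta k(y)=0$ otherwise.

**Proposition 2.**

(a) *If $f$ is bounded and $f(1)=1$, then for all $(p,\eta)$,*
$$\Gamma_f(P_{p,\eta})=(p-p_0)\,a\,M(P_{p,\eta}).$$

(b) *The function $f_\eta=\mathcal T_\eta(s_\eta+p_0)$ is smooth in $\eta$ and satisfies $f_\eta(1)=1$. It and each of its $\eta$-derivatives are bounded in $y$, locally uniformly in $\eta$.*

(c) *Let $P=P_{p_0,\eta}$, and let $\tilde s(y)=O(1+y)$ be orthogonal in $L^2(P)$ to the constants and the scores (possibly $\tilde s=0$). Then $\tilde f=\mathcal T_\eta\tilde s$ is bounded and $\tilde f(1)=0$. The influence function of $\Gamma_{f_\eta+\tilde f}$ at $P$ is $aM(P)(s_\eta+\tilde s)$.*

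## 3 Exact tests for the proportion of structural zeros

### 3.1 The power loss

Fix $p_0<p_1<1$ and a compact set $K\subset\mathcal O$. Let $\beta_n(p,\eta)$ be the supremum of $\mathrm E_{p,\eta}\phi$ over all tests of level $\alpha$ for (1). These tests may be biased, and may be designed for the particular alternative. The *regret* of a test is
$$\operatorname{Reg}_n(\phi)=\sup_{p\in[p_0,p_1],\ \eta\in K}\big\{\beta_n(p,\eta)-\mathrm E_{p,\eta}\phi\big\}.$$

**Theorem 1.** *In each model of Table 1 there are tests $\phi_n$, $n\ge r$, with the following properties.*

(a) *For all $p\in[0,1)$ and all $\eta\in\mathcal O$,*
$$\mathrm E_{p,\eta}\phi_n=\alpha+(p-p_0)\,c_n(p,\eta),\qquad\text{where } c_n(p,\eta)>0 .$$

(b) *There is a constant $C$ such that $\operatorname{Reg}_n(\phi_n)\le C/n$ for all $n\ge r$.*

The tests depend on $p_1$ and $K$, but (a) holds on the whole parameter space. The Poisson and binomial laws also satisfy (2) with $x(y)=(1,y)$. Hence the test built for unknown $t$ retains property (a) when the data are ZIP, or ZIB with any $m\ge2$.

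**Theorem 2.** *Consider the ZINB model with $t$ unknown, and let $K$ have non-empty interior. Every sequence of tests $\phi_n'$ of level $\alpha$ satisfies*
$$\liminf_{n\to\infty} n\operatorname{Reg}_n(\phi_n')>0 .$$

Thus, in this model, the minimax regret has exact order $1/n$, whether or not unbiasedness is required. We do not determine whether the order is optimal in the other three models, and we have not evaluated the constants.

### 3.2 Construction of the test

Put $G(F)=\Gamma_{f_{\eta(F)}}(F)$. Let $\dot\Gamma$ be the influence function of $\Gamma_f$ at $F$, with $f=f_{\eta(F)}$ held fixed. Define
$$\sigma^2(F)=\int\dot\Gamma\,\dot G\,dF+G(F)^2,\qquad Z(F)=\sqrt n\,\frac{G(F)}{\sigma(F)} .$$

Let $F_n$ be the empirical law of the sample. For an ordered $r$-tuple $I$ of distinct indices, let $F_I$ be the empirical law of the other $n-r$ observations. We write $\operatorname{av}_I$ for the average over all such tuples. Let $g_I$ be the kernel $g_f$ evaluated at $(Y_i)_{i\in I}$, with
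$$f(y)=f_{\eta(F_I)}(y)\,1\{y\le1+\log^2n\}.$$
Let $\Psi$ be a bounded functional that vanishes unless $\eta(F)$ lies in a fixed compact subset of $\mathcal O$. We set
$$D\Psi=\operatorname{av}_I\ g_I\,\Psi(F_I).$$
Since $(Y_i)_{i\in I}$ and $F_I$ are independent, Proposition 2(a) gives the exact identity
$$\mathrm E_{p,\eta}D\Psi=(p-p_0)\,a\,M(P_{p,\eta})\ \mathrm E_{p,\eta}\Psi(F_I).\tag{3}$$
The operator $D$ plays the role of Wijsman's differential operator. It remains to find $\Psi\ge0$ such that $\alpha+D\Psi$ is almost the indicator of $\{Z>z_\alpha\}$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

Choose a compact convex set $K'\subset\mathcal O$ containing $K$ in its interior, and put
$$\mathcal M=\{P_{p,\eta}:p\in[p_0,p_1],\ \eta\in K'\}.$$
Choose $\varepsilon>0$ such that $\int e^{4\varepsilon y}dP$ is bounded on $\mathcal M$. Let $\mu(F)=\int e^{\varepsilon y}dF$ and $\mu_0=1+\sup_{\mathcal M}\mu$. Distances between laws are taken in $\ell^1$. From now on, $c$ and $C$ denote positive constants that may change from line to line.

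**Proposition 3.** *There are $\delta>0$ and, for all large $n$, functionals $\Psi_n\ge0$ of the above kind with the following properties.*

(a) *For every sample, $-Cn^{-3/2}\le\alpha+D\Psi_n\le1+Cn^{-3/2}$.*

(b) *If $\operatorname{dist}(F_n,\mathcal M)\le\delta$ and $\mu(F_n)\le\mu_0$, then, with $Z=Z(F_n)$,*
$$\big|\alpha+D\Psi_n-1\{Z>z_\alpha\}\big|\le Ce^{-c\sqrt n\,|Z-z_\alpha|}+Cn^{-3/2}.$$

For the finitely many remaining $n$ we put $D\Psi_n=0$. Let $U_n$ be the U-statistic with the bounded kernel $g_f$, $f=1_{\{1\}}$. The test is
$$\phi_n=\alpha+\frac{D\Psi_n+n^{-2}U_n}{1+C'n^{-3/2}},\tag{4}$$
where the constant $C'$ is large enough to make $0\le\phi_n\le1$. The bound in Proposition 3(b) also holds with $\phi_n$ in place of $\alpha+D\Psi_n$.

## 4 Appendix: Proofs

### Proof of Proposition 1

For (a), let the mean of $\pi_\eta$ tend to zero. Then $\mathrm E_{p,\eta}\phi\to\phi(0,\dots,0)$, both for $p=p_0$ and for $p>p_0$.

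For (b), take two samples whose likelihood ratio at $p=p_0$ does not depend on $\eta$. Let $i$ be the difference between their numbers of zeros and $j$ the difference between their sums. Put $q=p_0/(1-p_0)$.

In the ZIP model the ratio is proportional to $(1+qe^\eta)^i\eta^j$, which forces $i=j=0$. In the ZINB model, with $\rho=1/t$, it is proportional to
$$\big(1+q(1-b)^{-\rho}\big)^i\,b^j\prod_{l\ge0}(\rho+l)^{k_l},$$
where $k_l$ is the difference between the numbers of observations exceeding $l$. Letting $b\to0$ gives $j=0$, and then $k_l=0$ for all $l$. In both cases the two likelihoods are proportional on the whole model. ∎

### Proof of Proposition 2

Summing (2) against $f(y+1)$ gives
$$\int\big\{\eta\cdot x(y)f(y+1)-yf(y)\big\}\,d\pi_\eta=0.\tag{5}$$
At $y=0$ the integrand equals $af(1)$. Since $N=M\eta$ on the model, (a) follows.

By (2), the function $f=\mathcal T_\eta k$ satisfies $f(1)=k(0)$ and
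$$\eta\cdot x(y)f(y+1)-yf(y)=a\,k(y).\tag{6}$$
The ratios $|\eta\cdot x(j)|/(j+1)$ are bounded, and are at most some $\varrho<1$ for large $j$. Therefore $|\pi_\eta(y+i)/\pi_\eta(y)|\le C\varrho^i$, and $\mathcal T_\eta k$ is bounded. These bounds are uniform in a small complex neighbourhood of any point of $\mathcal O$.

In such a neighbourhood the scores are holomorphic and $O(1+y)$, because
$$\partial_\eta\log\pi_\eta(y)=\partial_\eta\log\pi_\eta(0)+\sum_{j<y}\frac{x(j)}{\eta\cdot x(j)} .$$
The same is then true of $s_\eta$. The relations $\int s_\eta\,dP_{p_0,\eta}=0$ and $\int s_\eta\,d(\delta_0-\pi_\eta)=1$ show that $k=s_\eta+p_0$ has $k(0)=1$ and $\int k\,d\pi_\eta=0$. Cauchy's estimates now give (b).

For (c), orthogonality to the constants and to the $p$-score gives $\tilde s(0)=\int\tilde s\,d\pi_\eta=0$. Let $k=s_\eta+\tilde s+p_0$ and $f=\mathcal T_\eta k$. Differentiate (5) in $\eta$, with $f$ fixed, and use (6). Since $s_\eta+\tilde s$ is orthogonal to the $\eta$-scores,
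$$\int x(y)f(y+1)\,d\pi_\eta=-a\sum_yk(y)\,\partial_\eta\pi_\eta(y)=0 .$$
Now write
$$\Gamma_f(F)=M(F)\Big\{\eta(F)\cdot\Big(\int x(y)f(y+1)\,dF-p_0x(0)\Big)-\int yf(y)\,dF\Big\}.$$
At $F=P$, both the expression in braces and the vector multiplying $\eta(F)$ vanish. Thus the derivatives of $M$ and $\eta$ do not contribute. By (6), the influence function is $M(P)(ak-ap_0)$. ∎

### Proof of Proposition 3

**Step 1: regular functionals.** On the model, $\Gamma_{f_{\eta'}}$ does not depend on $\eta'$, so $\dot G=\dot\Gamma$ there. Hence $\sigma^2>0$ on $\mathcal M$: we have $G>0$ if $p>p_0$, and $\dot G=aMs_\eta\ne0$ if $p=p_0$. The set
$$\mathcal U=\{F:\ \operatorname{dist}(F,\mathcal M)\le3\delta,\ \mu(F)\le3\mu_0\}$$
is compact, and integrals of polynomially bounded functions are continuous on it. We fix $\delta$ so small that $M>0$, $\eta(F)\in\mathcal O$ and $\sigma^2>0$ on $\mathcal U$.

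Call $k(y,\eta)$ *admissible* if it is smooth in $\eta$, and it and each $\eta$-derivative are polynomially bounded in $y$, locally uniformly in $\eta$. A functional on $\mathcal U$ is *regular* if it is a smooth function of finitely many integrals $\int k(y,\eta(F))\,dF(y)$ with $k$ admissible. Regular functionals are bounded, and they include $G$, $\sigma$ and $1/\sigma$. A *regular kernel* is a finite sum of terms $A(F)\prod_{i=1}^rk_i(y_i,\eta(F))$, with $A$ regular and the $k_i$ admissible.

By the chain rule, the $j$-th derivative of a regular functional in a direction $\nu$ is a finite sum of terms
$$A(F)\prod_{l=1}^j\int k_l(y,\eta(F))\,d\nu(y),\tag{7}$$
again with $A$ regular and the $k_l$ admissible.

In Steps 1–3 we write $F=F_n$ and assume that the sample is *good*, meaning that $\operatorname{dist}(F,\mathcal M)<2\delta$ and $\mu(F)<2\mu_0$. Then $\max_iY_i\le C\log n$, so the truncation in $g_I$ has no effect for large $n$. Moreover,
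$$F_I=F+\frac1{n-r}\Big(rF-\sum_{i\in I}\delta_{Y_i}\Big),$$
and the segment from $F$ to $F_I$ lies in $\mathcal U$. For regular $A$, Taylor's formula and (7) give
$$A(F_I)=A(F)-\frac1n\sum_{i\in I}\dot A(Y_i)+\frac1{n^2}\,k(F;Y_I)+O\Big(n^{-3}\prod_{i\in I}(1+Y_i)^C\Big),\tag{8}$$
where $k$ is a regular kernel. Likewise, $g_I$ has an expansion in powers of $1/n$ whose coefficients are regular kernels, with leading term $g_{f_{\eta(F)}}(Y_I)$. In particular, $Z(F_I)-Z(F)=o(1)$ uniformly.

The average over $I$ of a polynomial in $Y_I$ is bounded. By inclusion–exclusion over coinciding indices, every regular kernel satisfies
$$\operatorname{av}_Ik(F;Y_I)=\int k\,dF^r+n^{-1}A(F)+O(n^{-2})\tag{9}$$
for some regular $A$.

**Step 2: two approximate solutions.** We iterate the normal Stein equation, in the spirit of Barbour (1986). Let
$$R_j(z)=\int_0^\infty s^je^{-zs-s^2/2}\,ds,\qquad j\ge0.$$
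Thus $R_0=(1-\Phi)/\varphi$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. We have $R_j'=-R_{j+1}$ and
$$zR_0-R_0'=1,\qquad zR_j-R_j'=jR_{j-1}\quad(j\ge1).\tag{10}$$
On every half-line $[z_0,\infty)$, both $R_j$ and $R_j/R_0$ are bounded.

Let $\mathcal E$ be the class of finite sums $\sum_lA_l(F)R_l(Z)$ with regular coefficients that do not depend on $n$. We claim that, for regular $A$ and good samples with $Z\ge z_\alpha-1$,
$$D\big[\sqrt n\,\sigma^{-1}A\,R_j(Z)\big]=A\,\big(ZR_j(Z)-R_j'(Z)\big)+n^{-1/2}\Sigma_1+n^{-1}\Sigma_2+O(n^{-3/2}),\tag{11}$$
with $\Sigma_1,\Sigma_2\in\mathcal E$.

To see this, put $B=G/\sigma$. Expand $g_I$, $(A/\sigma)(F_I)$ and $B(F_I)$ as in (8), expand $R_j$ to third order about $Z$, and average using (9). The terms of orders $\sqrt n$ and $1$ are
$$\sqrt n\,\sigma^{-1}AG\,R_j(Z)-\sigma^{-1}A\,R_j'(Z)\int\dot\Gamma\dot B\,dF .$$
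Here we used that $\int g_f\sum_i\dot B(y_i)\,dF^r=\int\dot\Gamma\dot B\,dF$. The other terms have the form stated in (11).

The first displayed term is $AZR_j(Z)$. For the second, the definition of $\sigma$ gives
$$\int\dot\Gamma\dot B\,dF=\sigma+GB_1,\qquad B_1=-\frac G\sigma-\frac1{\sigma^2}\int\dot\Gamma\dot\sigma\,dF,$$
and $B_1$ is regular. Since $G=\sigma Z/\sqrt n$ and $zR_j'=R_{j+2}-(j+1)R_j$, the part involving $B_1$ can be absorbed in $n^{-1/2}\Sigma_1$. This proves (11).

Start with $A=1$ and $j=0$. By (10) and (11), an error term $n^{-i/2}A\,R_l(Z)$ is cancelled, up to terms of higher order, by adding $-n^{-i/2}\sqrt n\,\sigma^{-1}A\,R_{l+1}(Z)/(l+1)$. After two rounds we obtain $\Sigma_1',\Sigma_2'\in\mathcal E$ such that
$$u=(1-\alpha)\sqrt n\,\sigma^{-1}\big\{R_0(Z)+n^{-1/2}\Sigma_1'+n^{-1}\Sigma_2'\big\}$$
satisfies
$$Du=1-\alpha+O(n^{-3/2})\qquad\text{if }Z\ge z_\alpha-1.$$
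The same argument with the functions $R_j(-z)$ gives $v=\alpha\sqrt n\,\sigma^{-1}\{R_0(-Z)+\cdots\}$ with
$$Dv=-\alpha+O(n^{-3/2})\qquad\text{if }Z\le z_\alpha+1.$$
For large $n$, we have $0<u\le C\sqrt n$ when $Z\ge z_\alpha-2$, and $0<v\le C\sqrt n$ when $Z\le z_\alpha+2$.

**Step 3: joining the solutions.** On $\{|Z-z_\alpha|\le2\}$, both $u$ and $v$ exceed $c\sqrt n$. Their difference is
$$w=v-u=\frac{\sqrt n}{\sigma}\,\frac{\Phi(Z)-\Phi(z_\alpha)}{\varphi(Z)}+O(1).\tag{12}$$
Let $S(w)=L\log(1+e^{w/L})$, where $L$ is a constant to be chosen. On $\mathcal U$, define
$$\psi=\begin{cases}u,&Z>z_\alpha+2,\\ v-S(w),&|Z-z_\alpha|\le2,\\ v,&Z<z_\alpha-2.\end{cases}$$
The middle expression differs from $\min(u,v)$ by at most $Le^{-|w|/L}$. Hence $0\le\psi\le C\sqrt n$ for large $n$. By (12), $\psi=u+O(e^{-c\sqrt n})$ if $Z\ge z_\alpha+1/2$, and $\psi=v+O(e^{-c\sqrt n})$ if $Z\le z_\alpha-1/2$. Therefore
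$$\alpha+D\psi=1\{Z>z_\alpha\}+O(n^{-3/2})\qquad\text{if }|Z-z_\alpha|>1.\tag{13}$$

Suppose now that $|Z-z_\alpha|\le1$. Then $G=O(n^{-1/2})$, so $\bar g=\operatorname{av}_Ig_I=O(n^{-1/2})$. Put $\Delta_I=w(F_I)-w(F)$. By Proposition 2(b), $|\dot G(y)|\le C(1+y)$. Since $\dot B=\dot G/\sigma-G\dot\sigma/\sigma^2$ and $\max_iY_i\le C\log n$, formula (8) gives
$$\sqrt n\,|Z(F_I)-Z(F)|\le C\Big(1+\sum_{i\in I}Y_i\Big).$$
The changes in the regular coefficients of $w$ contribute only $o(1)$ to $\Delta_I$. Thus
$$|\Delta_I|+|g_I|\le C\Big(1+\sum_{i\in I}Y_i\Big),\tag{14}$$
with $C$ independent of $L$.

Write $\xi=S'(w)\in(0,1)$. Then $S''(w)=\xi(1-\xi)/L$ and $S''(w+s)\le e^{|s|/L}S''(w)$. Since $Dw=\bar gw+\operatorname{av}_Ig_I\Delta_I$, Taylor's formula yields
$$D[S(w)]=\xi\,Dw+\bar g\,\big(S(w)-wS'(w)\big)+\mathrm{Rem},$$
where
$$|\mathrm{Rem}|\le\frac{\xi(1-\xi)}{2L}\operatorname{av}_I|g_I|\,\Delta_I^2\,e^{|\Delta_I|/L}.$$
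By (14) and $\mu(F)<2\mu_0$, the last average is bounded uniformly for large $L$. Fix $L$ so that $|\mathrm{Rem}|\le\xi(1-\xi)/2$.

For the middle term, we have
$$0\le S(w)-wS'(w)\le(L+|w|)e^{-|w|/L},\qquad \xi(1-\xi)\ge e^{-|w|/L}/4 .$$
For large $n$, this term is therefore at most $\xi(1-\xi)/2$ in absolute value when $|w|\le n^{1/4}$. Otherwise it is $O(n^{-3/2})$. As $Dw=-1+O(n^{-3/2})$, we conclude that
$$\alpha+D\psi=\xi+\vartheta\,\xi(1-\xi)+O(n^{-3/2}),\qquad|\vartheta|\le1.\tag{15}$$
The main term in (15) lies in $[0,1]$. It is at most $2e^{w/L}$ and at least $1-2e^{-w/L}$. Together with (12) and (13), this shows that $\alpha+D\psi$ satisfies the bounds in (a) and (b) on every good sample.

**Step 4: the other samples.** Define
$$d(F)=\min\Big\{1,\ \max\Big\{0,\ \frac{\operatorname{dist}(F,\mathcal M)}\delta-1,\ 2-\frac{2\mu_0}{\mu(F)}\Big\}\Big\},\qquad\Psi_n=(1-d^4)\,\psi,$$
with $\Psi_n=0$ where $d=1$. A sample is good exactly when $d(F_n)<1$. The condition in (b) means that $d(F_n)=0$.

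Take an arbitrary sample and write $d=d(F_n)$. Let
$$\omega_I=\sum_{i\in I}e^{\varepsilon Y_i}\Big/\sum_{i=1}^ne^{\varepsilon Y_i},$$
so that $\operatorname{av}_I\omega_I=r/n$. We have
$$\|F_I-F_n\|_1\le\frac{2r}n,\qquad 1-\omega_I\le\frac{\mu(F_I)}{\mu(F_n)}\le\frac n{n-r}.$$
The function $s\mapsto(2-2\mu_0/s)_+$ is nondecreasing, and its increment over $[s',s]$ is at most $2(1-s'/s)$. Hence
$$-C/n-2\omega_I\le d(F_I)-d\le C/n,$$
and consequently
$$\operatorname{av}_I\big|d(F_I)^4-d^4\big|\le C(d+1/n)^3/n.$$

Owing to the truncation, $|g_I|\le C\log^2n$ whenever $F_I\in\mathcal U$. Interpreting $(1-d^4)D\psi$ as $0$ if $d=1$, we obtain from Young's inequality
$$\big|D\Psi_n-(1-d^4)D\psi\big|\le\frac{C\log^2n}{\sqrt n}\,(d+1/n)^3\le\min(\alpha,1-\alpha)\,d^4+Cn^{-3/2}.$$
On good samples, $D\psi$ lies within $Cn^{-3/2}$ of $[-\alpha,1-\alpha]$. This gives (a) for every sample. Taking $d=0$ gives (b). ∎

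### Proof of Theorem 1

Part (a) follows from (3), (4) and Proposition 2(a), with
$$c_n(p,\eta)=aM(P_{p,\eta})\,\frac{\mathrm E_{p,\eta}\Psi_n(F_I)+n^{-2}}{1+C'n^{-3/2}}>0.$$
It suffices to prove (b) for large $n$.

For $P\in\mathcal M$, put
$$W=W_P=\sqrt n\sum_ye^{\sqrt y}\,|F_n(y)-P(y)|,\qquad\Omega=\{W\le n^{1/10},\ \mu(F_n)\le\mu_0\}.$$
Under $P$, the Marcinkiewicz–Zygmund inequality bounds the $L^j$ norm of $\sqrt n(F_n(y)-P(y))$ by $C_jP(y)^{1/j}$ for $j\ge2$. Hence every moment of $W$ is bounded, uniformly in $n$ and $P$. A fourth moment bound gives $\Pr(\mu(F_n)>\mu_0)=O(n^{-2})$.

On $\Omega$, Proposition 3(b) applies, and the segment from $P$ to $F_n$ lies in $\mathcal U$. With $B=G/\sigma$ and $\dot B$ computed at $P$, formula (7) gives
$$\Big|Z-\sqrt n\,B(P)-n^{-1/2}\sum_{i=1}^n\dot B(Y_i)\Big|\le CW^2/\sqrt n .\tag{16}$$

To compare powers we follow the Neyman–Pearson argument of Bickel *et al.* (1981). Let $P=P_{p_0,\eta}$, let $Q$ be an alternative, and put $\Lambda=dQ^n/dP^n$. For $\kappa>0$, define
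$$\mathcal L(\phi)=\mathrm E_P\big[\,|1\{\Lambda>\kappa\}-\phi|\,|\Lambda-\kappa|\,\big]=\mathrm E_P(\Lambda-\kappa)_+-\mathrm E_Q\phi+\kappa\,\mathrm E_P\phi .$$
Since $\mathrm E_P\phi_n=\alpha$, every test $\phi$ of level $\alpha$ satisfies
$$\mathrm E_Q\phi-\mathrm E_Q\phi_n\le\mathcal L(\phi_n)-\mathcal L(\phi).\tag{17}$$

**Lemma 1.** *Let $P=P_{p_0,\eta}$ and $Q$ belong to $\mathcal M$, with parameters at distance at most $C_1n^{-9/20}$. Suppose that*
$$\Lambda=\kappa\,e^{h(T-z_\alpha)},\qquad T=n^{-1/2}\sum_{i=1}^nl(Y_i),$$
*where $\int l\,dP=0$, $\int l^2dP\ge1/2$ and $|l(y)|\le C_1(1+y)$. Suppose also that $\sqrt n\,|Z-T|\le H(1+W)^2$ on $\Omega$, and that $h>0$ and $H\ge1$ are at most $C_1n^{1/20}$. Then, for large $n$,*
$$\mathcal L(\phi_n)\le C\kappa hH^3/n+C(1+\kappa)\,n^{-3/2},$$
*where $C$ depends only on $C_1$ and the constants of the construction.*

*Proof.* Since $W_P\le W_Q+Cn^{1/20}$, the complement of $\Omega$ has probability $O(n^{-2})$ under both $P$ and $Q$. Put $X=\sqrt n\,|T-z_\alpha|$ and $X_0=H(1+W)^2$. On $\Omega$ we have $X_0\le Cn^{1/4}$, and Proposition 3(b) gives
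$$|\phi_n-1\{T>z_\alpha\}|\le1\{X\le2X_0\}+Ce^{-cX/2}+Cn^{-3/2}.$$
If $X>\sqrt n/h$, the right side is $O(n^{-3/2})$. Otherwise $|\Lambda-\kappa|\le2\kappa hX/\sqrt n$. Therefore
$$\mathcal L(\phi_n)\le\frac{C\kappa hH^3}{\sqrt n}\,\mathrm E_P\frac{(1+W)^6}{(1+X)^2}+C(1+\kappa)\,n^{-3/2}.$$

Split the sample into two halves. Then $W\le W'+W''$, where each term depends on one half only and has bounded moments. Conditionally on either half, the Berry–Esseen theorem applied to the other half gives $\Pr(j\le X<j+1)\le C/\sqrt n$ for all $j$. Summing over $j$ shows that the last expectation is at most $C/\sqrt n$. ∎

Now let $Q=P_{p,\eta}$, with $p\in[p_0,p_1]$ and $\eta\in K$. At $p=p_0$ there is no loss.

If $p-p_0>n^{-9/20}$, then $\sqrt nB(Q)\ge cn^{1/20}$. Apply (16) at $Q$. Outside an event of probability $O(n^{-2})$, we have $W_Q\le n^{1/40}$ and $\mu(F_n)\le\mu_0$, and hence $Z>z_\alpha+1$. Thus $\mathrm E_Q\phi_n\ge1-Cn^{-3/2}$.

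Suppose that $0<p-p_0\le n^{-9/20}$. Let $\|s_\eta\|^2$ be the variance of $s_\eta$ under $P_{p_0,\eta}$, which is the first coordinate of $\zeta_\eta$. Take $P=P_{p_0,\eta'}$, where
$$(p_0,\eta')=(p,\eta)-(p-p_0)\,\zeta_\eta/\|s_\eta\|^2 .$$
For large $n$, $P\in\mathcal M$. Put $\bar s=s_{\eta'}/\|s_{\eta'}\|$, $\tau=(p-p_0)/\|s_{\eta'}\|$ and $h=\sqrt n\,\tau$. All parameter derivatives of the log-likelihood are $O(1+y)$. Taylor's formula therefore gives
$$\log\frac{Q(y)}{P(y)}=\tau\,l(y)-\frac{\tau^2}2+O(\tau^3),\qquad l(y)=\bar s(y)+O\big(\tau(1+y)\big),$$
where $l$ is centred under $P$ and the $O(\tau^3)$ term does not depend on $y$. So $\Lambda$ has the form required in Lemma 1, with $\kappa\le Ce^{-h^2/4}$.

By Proposition 2(c), $B(P)=0$ and $\dot B=\bar s$ at $P$. Hence (16) yields $\sqrt n|Z-T|\le C(W^2+hW)$ on $\Omega$, and we may take $H=C(1+h)$. By (17) and Lemma 1,
$$\beta_n(p,\eta)-\mathrm E_Q\phi_n\le Ch(1+h)^3e^{-h^2/4}/n+Cn^{-3/2}\le C/n.\qquad∎$$

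### Proof of Theorem 2

Fix an interior point $\eta$ of $K$. Let $P=P_{p_0,\eta}$ and $\bar s=s_\eta/\|s_\eta\|$. We use the coordinates $(p,\rho,b)$, where $\rho=1/t$. In them, write $\bar s=\zeta\cdot\dot\ell$ and note that $\zeta_p>0$. Put
$$\xi_1(y)=\sum_{j<y}\frac1{\rho+j},\qquad\xi_2(y)=\sum_{j<y}\frac1{(\rho+j)^2}.$$

**Step 1: the model is curved.** We first show that $\zeta_\rho\ne0$. Otherwise $k=s_\eta+p_0$ is affine on $\{y\ge1\}$, so it changes sign at most twice. It is also orthogonal in $L^2(\pi_\eta)$ to $1$, $y$ and $\xi_1$.

Since $\xi_1$ is strictly concave, some non-trivial combination $e$ of these three functions satisfies $ek\ge0$, and $e$ has at most two zeros. Orthogonality forces $ek\equiv0$. Then $k$ vanishes outside two points, so $k=1_{\{0\}}$. This contradicts $\int k\,d\pi_\eta=0$.

Let $\tilde s$ be the projection of $\frac12\zeta^{\top}\ddot\ell\,\zeta$ onto the orthogonal complement, in $L^2(P)$, of the constants and the scores. On $\{y\ge1\}$, the function $\tilde s$ equals $-\frac12\zeta_\rho^2\xi_2$ plus a combination of $1$, $y$ and $\xi_1$. Every nonconstant combination of this kind is unbounded, whereas $\xi_2$ is bounded and nonconstant. Hence $\tilde s\ne0$.

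For fixed $h\ge1$, put $\tau=h/\sqrt n$. Let $Q_h$ have parameter $(p_0,\rho,b)+\tau\zeta+\tau^2\zeta'$, where $\zeta'$ is chosen so that $\zeta'\cdot\dot\ell+\frac12\zeta^{\top}\ddot\ell\,\zeta-\tilde s$ is constant. For large $n$, $Q_h$ is one of the alternatives in the definition of the regret. Its likelihood ratio is $\kappa_he^{h(T_h-z_\alpha)}$, where
$$T_h=n^{-1/2}\sum_il_h(Y_i),\qquad l_h=\bar s+\tau\tilde s+O\big(\tau^2(1+y)\big),\qquad\kappa_h\to e^{hz_\alpha-h^2/2}.\tag{18}$$
Here $l_h$ is centred under $P$. We write $\mathcal L_h$ for the corresponding functional $\mathcal L$.

**Step 2: an exact competitor for each $h$.** Repeat the construction of Section 3.2, replacing every $f_{\eta'}$ by $f_{\eta'}+\tau\|s_\eta\|\,\mathcal T_\eta\tilde s$. Call the resulting test $\phi_n^h$. The proof of Proposition 3 used only the normalization at $y=1$, the bounds of Proposition 2(b), and the positivity of $\sigma$ on $\mathcal M$. These hold uniformly for small $\tau$. Thus $\phi_n^h$ is exactly unbiased, and the constants of the construction do not depend on $h$.

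By Proposition 2(c), the new functional $B$ has influence function $(\bar s+\tau\tilde s)/\|\bar s+\tau\tilde s\|$ at $P$. This equals $l_h+O(\tau^2(1+y))$. By (16), for $n\ge h^4$ large, Lemma 1 applies with $H$ and $C_1$ independent of $h$. Hence there is a constant $C_0$, *independent of $h$*, such that
$$\limsup_n\ n\,\mathcal L_h(\phi_n^h)/(h\kappa_h)\le C_0.$$

Suppose that $n\operatorname{Reg}_n(\phi_n')\to0$ along a subsequence. By (17), $\mathcal L_h(\phi_n')\le\mathcal L_h(\phi_n^h)+\operatorname{Reg}_n(\phi_n')$. Along this subsequence, for every $h\ge1$,
$$\limsup_n\ n\,\mathrm E_P\Big[\,\big|1\{T_h>z_\alpha\}-\phi_n'\big|\ \frac{|e^{h(T_h-z_\alpha)}-1|}{h}\Big]\le C_0.\tag{19}$$

**Step 3: two alternatives conflict.** Let $J\ge1$ and $h=3J+1$. Consider the event
$$\mathcal A=\big\{-2J\le\sqrt n\,(T_1-z_\alpha)\le-J,\quad\sqrt n\,(T_h-T_1)\ge3J\big\}.$$
On $\mathcal A$ we have $T_1\le z_\alpha-J/\sqrt n$ and $T_h\ge z_\alpha+J/\sqrt n$. For large $n$, the integrands in (19) for $1$ and for $h$ therefore add up to at least $J/(2\sqrt n)$ on $\mathcal A$, whatever the value of $\phi_n'$.

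By (18), the pair $\big(T_1,\sqrt n(T_h-T_1)/(3J)\big)$ is a normalized sum of independent, identically distributed, centred vectors. Their covariance matrix and third absolute moment converge to those of $(\bar s,\tilde s)$. The limiting covariance is $\operatorname{diag}(1,\|\tilde s\|^2)$, which is nonsingular.

We use the multivariate Berry–Esseen theorem (Bentkus (2003)). It bounds the error of the normal approximation on convex sets of $\mathbb R^2$ by an absolute constant times the standardized third absolute moment, divided by $\sqrt n$. It yields
$$\liminf_n\sqrt n\,P^n(\mathcal A)\ge cJ-C,$$
with $c$ and $C$ independent of $J$. Adding the two instances of (19), we obtain $J(cJ-C)/2\le2C_0$. This is false for large $J$, and the theorem follows. ∎

## References

Baíllo, A., Berrendero, J. R. and Cárcamo, J. (2008). Tests for zero-inflation and overdispersion. arXiv:0809.4205.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72, 289–303.

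Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. *Internat. Statist. Rev.* 49, 169–175.

Chao, A. (1984). Nonparametric estimation of the number of classes in a population. *Scand. J. Statist.* 11, 265–270.

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* 3, 534–545.

Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* 3, 1189–1242.

Jansakul, N. and Hinde, J. P. (2009). Score tests for extra-zero models in zero-inflated negative binomial models. *Comm. Statist. Simulation Comput.* 38, 92–108.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

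McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In *Contributions to Statistics (J. Hájek Memorial Volume)*, 167–196. Academia, Prague.

Rao, C. R. and Chakravarti, I. M. (1956). Some small sample tests of significance for a Poisson distribution. *Biometrics* 12, 264–282.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2, 583–602.

van den Broek, J. (1995). A score test for zero inflation in a Poisson distribution. *Biometrics* 51, 738–743.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.
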